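\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\bP}{\boldsymbol{\Pi}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rms}[1]{[\![#1]\!]}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}
\title{Event-Triggered Gossip with a Network-Independent Threshold Penalty and Provably Few Broadcasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
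\maketitle

\begin{abstract}
In event-triggered gossip, a node broadcasts its model only after the model has moved by a threshold $\tau$. Zhai et al.\ recently gave an ergodic bound for such a scheme under nonconvex objectives. We show that, with stepsize $\eta$, their scheme can incur an error of order $\tau^2/\eta^2$. We then keep their trigger and their messages and change the local update. For $L$-smooth objectives, the new scheme satisfies, up to an absolute constant, the bound of centralized minibatch SGD plus $L^2\tau^2$. The factor $(\text{spectral gap})^{-2}$ in the best earlier threshold penalty disappears, no uniform bound on gradients or heterogeneity is needed, and a matching lower bound holds for a natural class of schemes. We also bound how often the trigger fires: the rate $\cO(1/\sqrt{nT})$ on $n$ nodes is reached with $\cO(\sqrt T)$ broadcasts per node in $T$ rounds. On planar grids with suitable fixed weights, an $\varepsilon$-stationary point costs $\cO(\varepsilon^{-2}\log^5n)$ broadcasts per node on average, whereas every synchronous zero-respecting method needs $\Omega(\varepsilon^{-2}\sqrt n)$.
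\end{abstract}

\section{Introduction}
We begin with the questions left open by the existing theory of event-triggered gossip, then review the closest results and state ours.

\subsection{Motivation and Challenges}
Decentralized stochastic gradient descent (SGD) sends a model over every link in every round. Event triggering lets a node stay silent until its model differs from its last broadcast by a threshold $\tau_t$. Zhai, Yuan, Ni, Wang, Zhang and Li \cite{zhai} studied this rule for smooth nonconvex objectives with bounded heterogeneity. Their Theorem~1 bounds $\frac1T\sum_t\E\|\nabla f(\bar\bx_t)\|^2$ in terms of the stepsize, the spectral gap and the thresholds.

Two difficulties remain. First, known bounds multiply the squared threshold by an inverse power of the stepsize or of the spectral gap, which forces small thresholds. Second, they do not say how often the trigger fires, so they certify no saving from it. This leads to our question: how large can the threshold be at a given accuracy, and how few broadcasts does it then produce?

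\subsection{Related Work}
Three lines of work are relevant. Below, $1-\sqrt\delta$ is the spectral gap, $\Delta$ the initial suboptimality, and $\varepsilon$ the target gradient norm.

\paragraph*{Event-Triggered Learning}
Nonconvex guarantees appear in \cite{george,eventgrad,sparq,squarm,zhai}. The best threshold dependence known to us is that of SPARQ-SGD \cite[Thm.~2]{sparq} and SQuARM-SGD \cite[Thm.~2]{squarm}. Their penalty is of order $L^2\tau^2/(1-\sqrt\delta)^2$, under bounded second moments of the stochastic gradients. Their proved savings come from compression and a prescribed communication period. Bounding the communication complexity in terms of the threshold is raised as a question in the conclusion of \cite{liu}.

\paragraph*{Synchronous Accelerated Gossip}
When all nodes transmit in every communication round, $\widetilde\cO(L\Delta\varepsilon^{-2}(1-\sqrt\delta)^{-1/2})$ rounds suffice, and this order is necessary on worst-case graphs \cite{lu,yuan}. Huang and Pu \cite{lmt} remove the logarithm by using enough local updates. These methods are the benchmark for our broadcast count.

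\paragraph*{Nonuniform Rates and Weights}
For strongly convex objectives, DADAO \cite{dadao} activates edges at prescribed Poisson rates and counts individual transmissions. Olesker-Taylor and Zanetti \cite{otz} show that perturbing the stationary distribution gives relaxation time $\cO(D^2)$ on any graph of diameter $D$. Our node masses come from their idea. If multi-hop relaying is allowed, averaging needs few messages, by aggregation on a spanning tree or along routes \cite{benezit}. The model of \cite{zhai}, which we keep, excludes relaying and central coordination.

\subsection{Contributions}
We retain the trigger of \cite{zhai} and send only the local model. Our results are the following.
\begin{itemize}
\item \textit{Network-independent threshold penalty:} For arbitrary thresholds, Theorem~\ref{thm:main} gives
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar\bx_t)\|^2\le4\Big(\frac{\Delta_0}{\eta T}+\frac{\eta L\alpha^2}{n}+L^2\overline{\tau^2}\Big).
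\]
Here $\alpha^2$ is the gradient variance, $\overline{\tau^2}$ is the mean squared threshold, and $\Delta_0$ is $\Delta$ plus a small initialization term. The topology enters only through the largest admissible stepsize.
\item \textit{A bound on the number of events:} By Theorem~\ref{thm:count}, the trigger alone limits the average node to $\widetilde\cO(\chi L\Delta_0/\varepsilon^2)$ broadcasts. The network parameter $\chi$ is always $\cO((1-\sqrt\delta)^{-1/2})$ and can be much smaller.
\item \textit{Separation from synchronous methods:} Theorem~\ref{thm:weights} gives fixed weights with $\chi=\cO(\log^2n)$ on all graphs of at least quadratic volume growth. On planar grids, the saving over every synchronous zero-respecting method is a factor $\sqrt n$, up to logarithms.
\item \textit{Lower bounds:} The order $L^2\tau^2$ is unavoidable for a natural class of schemes (Proposition~\ref{prop:floor}). The update of \cite{zhai} does not attain it, and the bound printed there needs a correction (Proposition~\ref{prop:old}).
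\end{itemize}

Several ingredients of the update are known. Mixing differences of snapshots preserves the average \cite{seyboth,choco,sparq}. Integral action and higher-order tracking come from dynamic consensus \cite{freeman,zhu}. Summing momenta with different damping rates is aggregated momentum \cite{aggmo}, which we use to approximate a constant-phase loop in the sense of Bode \cite{bode}. The descent argument uses a virtual iterate, as in \cite{stich}. The new technical step is Lemma~\ref{lem:loop}. It shows that the combination mixes at the accelerated rate while passing cache errors to the gradient query points with gain at most $1.01$.

Section~II gives the model and Section~III the algorithm. Section~IV states the guarantees, Section~V applies them to specific networks, and Section~VI concludes. The proofs are in the appendices.

\textit{Notation:} Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $\mathbf1$ is the all-one vector. The symbol $\widetilde\cO$ hides logarithmic factors. Unmarked sums over $t$ run from $0$ to $T-1$.

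\section{System Model}
This section fixes the learning problem and the network quantities that appear in our bounds.

\subsection{Network and Learning Objective}
There are $n\ge2$ nodes on a connected undirected graph $\mathcal G$ of diameter $D$. Node $i$ can sample stochastic gradients $g_i(\bx;\xi)$ of $f_i:\mathbb R^d\to\mathbb R$. All nodes start at $\bx_0$ and seek a stationary point of $f=\frac1n\sum_if_i$. In each round, a node draws one stochastic gradient and may broadcast its model to its neighbors. Let $N_i$ be the number of broadcasts of node $i$ in $T$ rounds, and put
\[
\bar N=\frac1n\sum_i\E N_i .
\]
The expected number of point-to-point transmissions is at most $n\bar N$ times the maximum degree.

\subsection{Weights and Masses}
Let $\bW$ be a mixing matrix on $\mathcal G$ (Assumption~\ref{as:mix} below), and put $\bL=\mathbf I-\bW$ and $w_i=1-\bW_{ii}$. Each node also has a \emph{mass} $\pi_i\ge\frac12$, with $\sum_i\pi_i=n$. Unit masses, $\pi_i\equiv1$, give the setting of \cite{zhai}. Other masses are needed only in Section~V.

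Let $\bP=\operatorname{diag}(\pi_i)$, and let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $\bP^{-1/2}\bL\bP^{-1/2}$. Define
\begin{equation}
\kappa=\frac{\lambda_n}{\lambda_2},\qquad \chi_i=2\sqrt{\frac{w_i}{\pi_i\lambda_2}},\qquad \chi=\frac1n\sum_i\chi_i .
\end{equation}
The diagonal entry $w_i/\pi_i$ of this matrix lies between $\lambda_2(1-\pi_i/n)$ and $\lambda_n$, and $\pi_i\le(n+1)/2\le3n/4$. Hence $1\le\chi_i\le2\sqrt\kappa$. For unit masses, $\kappa\le2/(1-\sqrt\delta)$.

\section{Proposed Event-Triggered Framework}
We first show why the local update has to change, and then describe the new update and its matrix form.

\subsection{Motivation for a New Update}
Let $\hat\bx_{j,t}$ be the last model broadcast by node $j$ up to and including round $t$. The update of \cite{zhai} is
\begin{equation}\label{eq:old}
\bx_{i,t+1}=\bW_{ii}\bx_{i,t}+\sum_{j\ne i}\bW_{ji}\hat\bx_{j,t}-\eta\,g_i(\bx_{i,t};\xi_{i,t}).
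\end{equation}
The stale caches pull every node backwards, and this can halt the network.

\begin{proposition}\label{prop:old}
Let $w=\min_iw_i$ and $\eta L\le w/2$. Run \eqref{eq:old} with a constant threshold $\tau>0$, $d=1$, $x_0=0$ and $f_i(x)=\frac L2x^2-Gx$ for all $i$, where $G>0$.
\begin{enumerate}
\item If gradients are exact and $G\le w\tau/(2\eta)$, then no node ever broadcasts, and $|f'(\frac1n\sum_ix_{i,t})|\ge G/2$ for all $t$.
\item If the gradient noise is $\pm\alpha$ with independent fair signs and $\tau\le\eta\alpha$, then $\bar N\ge(T-1)/2$.
\end{enumerate}
\end{proposition}

Take $G=w\alpha/2$. For any constant threshold, the worst case then has either an error of at least $w^2\alpha^2/16$ or a broadcast in about half of all rounds.

Taking $G=w\tau/(2\eta)$ instead gives an error of at least $w^2\tau^2/(16\eta^2)$ for all $T$. On this instance, the bound printed in \cite[Thm.~1]{zhai} tends to $\cO(\tau^2/\eta)$ as $T\to\infty$, so it fails for small $\eta$. The last inequality of its proof has a factor $\eta$ on the left, and in the statement only the first term on the right has been divided by it. The correct order to compare with is therefore $\tau^2/\eta^2$.

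\subsection{Filtered Event-Triggered Gossip}
Choose a stepsize $\eta>0$, deterministic thresholds $\tau_{i,t}\ge0$, and an integer $k\ge1+\log_4n$. In particular, $k\ge2$. Set
\begin{equation}\label{eq:par}
b=8(k+1)\eta L,\qquad \rho=100kb,\qquad \gamma=\frac{9\rho^2}{\lambda_2},\qquad m=\lceil\log_2(9\sqrt\kappa)\rceil .
\end{equation}
For $0\le j\le m$ let $a_j=2^j\rho$. Let $c_0=c_m=1$, and $c_j=1/m$ for $0<j<m$. Initially $\bx_{i,0}=\hat\bx_{i,-1}=\by_{i,-1}=\bx_0$, and all other states are zero. In round $t$, node $i$ performs three steps. Superscripts on vectors are indices.

\textbf{Step 1: Communication.}
If $\|\bx_{i,t}-\hat\bx_{i,t-1}\|\ge\tau_{i,t}$, the node broadcasts $\bx_{i,t}$ and sets $\hat\bx_{i,t}=\bx_{i,t}$. Otherwise $\hat\bx_{i,t}=\hat\bx_{i,t-1}$. From its caches it forms
\[
\bu^0_{i,t}=\sum_j\bW_{ji}(\hat\bx_{i,t}-\hat\bx_{j,t}).
\]

\textbf{Step 2: Local gradient computation.}
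The node queries a moving average of its model and smooths the result $k$ times:
\[
\by_{i,t}=\frac{\by_{i,t-1}+b\bx_{i,t}}{1+b},\qquad
\bg^0_{i,t}=g_i(\by_{i,t};\xi_{i,t}),\qquad
\bg^r_{i,t}=\frac{\bg^r_{i,t-1}+b\bg^{r-1}_{i,t}}{1+b}\quad(1\le r\le k).
\]

\textbf{Step 3: Model update.}
The disagreement passes through $k$ integral stages and $m+1$ momenta,
\[
\bu^r_{i,t}=\bu^{r-1}_{i,t}+b\sum_{t'=0}^t\bu^{r-1}_{i,t'}\quad(1\le r\le k),\qquad
\mathbf p^j_{i,t}=\frac{\mathbf p^j_{i,t-1}+\bu^k_{i,t}}{1+a_j}\quad(0\le j\le m),
\]
and the new model is
\begin{equation}\label{eq:new}
\bx_{i,t+1}=\bx_{i,t}-\frac1{\pi_i}\Big(\gamma\sum_{j=0}^mc_j\mathbf p^j_{i,t}+\eta\,\bg^k_{i,t}\Big).
\end{equation}

Besides its caches, a node stores $\cO(k+m)$ vectors. The trigger is tested in every round, with no imposed waiting time. Smoothing removes fast differences between local gradients, and the integral stages remove slow ones. The spread of damping rates prevents cache errors from exciting the resonances of a single accelerated momentum.

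\subsection{Obsolescence Error and Matrix Form}
Translate so that $\bx_0=\mathbf0$, and extend all sequences by zero to $t<0$. Let $\bX_t,\mathbf Y_t,\bG_t,\bE_t$ have columns $\bx_{i,t}$, $\by_{i,t}$, $\bg^0_{i,t}$ and $\mathbf e_{i,t}=\hat\bx_{i,t}-\bx_{i,t}$. The trigger ensures $\|\mathbf e_{i,t}\|\le\tau_{i,t}$.

Let $q$ be the delay, $(q\bU)_t=\bU_{t-1}$, and let $s=1-q$. Power series in $q$ act on sequences by convolution. With
\[
\Phi=\frac b{b+s},\qquad B=\Big(1+\frac bs\Big)^k,\qquad R=\sum_{j=0}^m\frac{c_j}{s+a_j},
\]
the three steps read
\begin{equation}\label{eq:matrix}
s\bX=-q\big[\gamma RB(\bX+\bE)\bL+\eta\,\Phi^k\bG\big]\bP^{-1},\qquad \mathbf Y=\Phi\bX .
\end{equation}

\section{Convergence Analysis}
After listing the assumptions, we describe the average iterate, state the bounds on accuracy and broadcasts, and specialize them to three threshold schedules.

\subsection{Assumptions for Convergence Analysis}
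\begin{assumption}[Mixing weights]\label{as:mix}
$\bW$ is nonnegative, symmetric and doubly stochastic, its off-diagonal entries vanish outside the edges of $\mathcal G$, and $\delta=\|\bW-\frac1n\mathbf1\mathbf1^\top\|_2^2<1$.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, and $\Delta=f(\bx_0)-\inf f$ is finite.
\end{assumption}
\begin{assumption}[Bounded variance]\label{as:var}
Given the past, the errors $\bg^0_{i,t}-\nabla f_i(\by_{i,t})$ are independent across nodes, with mean zero and second moment at most $\alpha^2$.
\end{assumption}

We do not assume the heterogeneity bound $\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\le\beta^2$ of \cite{zhai}. Only the initial gradients appear, through
\[
\zeta^2=\frac1n\sum_i\|\nabla f_i(\bx_0)\|^2,\qquad \Delta_0=\Delta+\frac{\zeta^2}{4^kL}.
\]
If that heterogeneity bound holds, then $\zeta^2\le\beta^2+2L\Delta$. In any case, $\Delta_0\le2\Delta$ once $k\ge\log_4(\zeta^2/(L\Delta))$.

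\subsection{Global Average Dynamics}
Let $\bar\bx_t=\frac1n\sum_i\pi_i\bx_{i,t}$, $\bar\by_t=\frac1n\sum_i\pi_i\by_{i,t}$ and $\bar\bg_t=\frac1n\sum_i\bg^0_{i,t}$. Define a virtual SGD sequence by $\bz_0=\mathbf0$ and $\bz_{t+1}=\bz_t-\eta\bar\bg_t$. Multiplying \eqref{eq:matrix} by $\bP\mathbf1/n$ and using $\bL\mathbf1=\mathbf0$ gives
\begin{equation}\label{eq:avg}
\bar\bx=\Phi^k\bz,\qquad \bar\by=\Phi^{k+1}\bz .
\end{equation}
Cache errors therefore affect the average only through the points at which gradients are evaluated.

\subsection{Ergodic Convergence Result}
The next two theorems are proved in Appendices~\ref{app:main} and~\ref{app:count}. We have not optimized their numerical constants.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:mix}--\ref{as:var} hold, and let $\eta\le\eta_{\max}:=(2\cdot10^6\,k^2\sqrt\kappa\,L)^{-1}$. For any $T\ge1$ and any thresholds, put
\[
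\overline{\tau^2}=\frac1{nT}\sum_t\sum_i\pi_i\tau_{i,t}^2,\qquad
\cR^2=\frac{\Delta_0}{\eta T}+\frac{\eta L\alpha^2}n+L^2\overline{\tau^2}.
\]
Then the iterates of \eqref{eq:new} satisfy
\begin{equation}\label{eq:main}
\frac1T\sum_t\E\|\nabla f(\bar\bx_t)\|^2\le4\cR^2,\qquad
\frac1{nT}\sum_t\sum_i\E\|\nabla f(\by_{i,t})\|^2\le11\cR^2 .
\end{equation}
\end{theorem}

For unit masses, the first quantity is the one bounded in \cite[Thm.~1]{zhai}. The second concerns points that the nodes hold, so it needs no final averaging. With unit masses and the smallest $k$, stepsizes of order $(1-\sqrt\delta)^{1/2}/(L\log^2n)$ are admissible, compared with $(1-\sqrt\delta)/(L\sqrt n)$ in \cite{zhai}.

\begin{theorem}\label{thm:count}
In the setting of Theorem~\ref{thm:main}, let $\tau_{i,t}=\tau_t/\sqrt{\pi_i\chi_i}$ with $\tau_t>0$. Put $\tau_{\min}=\min_{t<T}\tau_t$ and $\tau_{\rm rms}^2=\frac1T\sum_t\tau_t^2$. Then $\overline{\tau^2}\le\tau_{\rm rms}^2$ and
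\begin{equation}\label{eq:count}
\bar N\le\frac T{\tau_{\min}}\Big(180\,m\rho\,\chi\,\tau_{\rm rms}+\frac{b\sqrt\chi\,\cR}L\Big).
\end{equation}
For unit masses and a common threshold $\tau_{i,t}=\tau_t$, the same holds with $2\sqrt\kappa$ in place of $\chi$.
\end{theorem}

Both $\rho$ and $b$ are proportional to $\eta L$. When the threshold is of order $\cR/L$, the count is thus proportional to $\eta LT$.

\subsection{Triggering Threshold Discussion}
We consider the three regimes of \cite{zhai}, with the node thresholds of Theorem~\ref{thm:count}.

\textbf{Case A (full communication, $\tau_t\equiv0$).}
The stepsize $\eta=\min\{\eta_{\max},\sqrt{n\Delta_0/(L\alpha^2T)}\}$ gives
\[
\frac1T\sum_t\E\|\nabla f(\bar\bx_t)\|^2=\cO\Big(\sqrt{\frac{L\Delta_0\alpha^2}{nT}}+\frac{k^2\sqrt\kappa\,L\Delta_0}T\Big).
\]
Up to logarithms, this is the known optimal rate \cite{lu,yuan}. It serves as the reference for the other two cases.

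\textbf{Case B (constant threshold).}
Given $0<\varepsilon^2\le L\Delta_0$, choose
\[
\tau_t\equiv\frac\varepsilon{4L},\qquad \eta=\min\Big\{\eta_{\max},\frac{n\varepsilon^2}{16L\alpha^2}\Big\},\qquad T=\Big\lceil\frac{8\Delta_0}{\eta\varepsilon^2}\Big\rceil .
\]
Then $\cR^2\le\varepsilon^2/4$ and $\eta LT\le9L\Delta_0/\varepsilon^2$. The two theorems give $\frac1T\sum_t\E\|\nabla f(\bar\bx_t)\|^2\le\varepsilon^2$ with
\begin{equation}\label{eq:complexity}
T=\cO\Big(\frac{L\Delta_0\alpha^2}{n\varepsilon^4}+\frac{k^2\sqrt\kappa\,L\Delta_0}{\varepsilon^2}\Big),\qquad
\bar N=\cO\Big(\frac{mk^2\chi\,L\Delta_0}{\varepsilon^2}\Big).
\end{equation}
The number of rounds has the same order as in Case~A, and the bound on broadcasts does not depend on the noise level.

A common threshold of order $\varepsilon/L$ is the largest possible, unless a node inflates its model to force an event. To make this precise, consider deterministic schemes in which nodes interact only through broadcasts triggered as in Step~1, with a common threshold $\tau>0$. Call such a scheme \emph{$A$-restrained} if the following holds for $d=1$, $x_0=0$ and exact gradients. As long as no broadcast has occurred in an earlier round, a node with $f_i=0$ is at $0$, and a node with $f_i(x)=\frac L2(x-c)^2$ is in $[-A|c|,A|c|]$.

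\begin{proposition}\label{prop:floor}
Let $n$ be even. For every $A$-restrained scheme and every $T$, some instance with $L$-smooth convex quadratics and exact gradients has
\[
\frac1T\sum_t|f'(\bar x_t)|^2\ge\frac{L^2\tau^2}{160A^2}.
\]
Scheme \eqref{eq:new} with unit masses and $\eta\le\eta_{\max}$ is $3$-restrained.
\end{proposition}

\textbf{Case C (decaying threshold).}
Let $\alpha>0$, take $\eta$ as in Case~A, and set $\tau_t=\tau_0\,(n(t+1))^{-1/4}$. Then $\tau_{\rm rms}^2\le2\tau_{\min}^2=2\tau_0^2/\sqrt{nT}$. For a fixed problem and network and large $T$, the error is $\cO(1/\sqrt{nT})$ and $\bar N=\cO(\sqrt T)$. This decay is slower than the rates $t^{-1/2}$ and $t^{-1}$ considered in \cite{zhai}.

\section{Communication Cost on Specific Networks}
We now evaluate $\chi$ and compare \eqref{eq:complexity} with other methods. All comparisons are analytical.

\subsection{Impact of Weights and Topology}
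The parameter $\chi$ is an average over nodes, so a few busy nodes contribute little to it. For example, a star with unit masses and edge weights $1/n$ has $\kappa=n$ and $\chi=\cO(1)$ for $n\ge3$. Suitable weights produce a similar effect on other graphs.

Let $V(r)$ be the minimum, over nodes $i$, of the number of nodes at distance less than $r/2$ from $i$. Put
\[
v(\mathcal G)=\max_{r\in\{1,\dots,D\}}\frac{r^2}{V(r)},\qquad J=\lceil\log_2(D+1)\rceil .
\]

\begin{theorem}\label{thm:weights}
Every connected graph admits masses and a matrix $\bW$ satisfying Assumption~\ref{as:mix} such that
\[
\sqrt\kappa\le7JD,\qquad \chi\le20J^2\,v(\mathcal G).
\]
\end{theorem}

The construction, given in Appendix~\ref{app:weights}, is carried out once and does not depend on the data. Since $V(r)\ge r/2$, we always have $v(\mathcal G)\le2D$. In a $p$-dimensional grid with equal sides and $p\ge2$, each node lies in a subcube with $\lceil r/(2p)\rceil$ nodes per side, whose diameter is less than $r/2$. Hence $v(\mathcal G)\le4p^2$. For fixed $p\ge2$ and the smallest $k$, \eqref{eq:complexity} becomes
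\begin{equation}\label{eq:grid}
T=\cO\Big(\frac{L\Delta_0\alpha^2}{n\varepsilon^4}+\frac{n^{1/p}L\Delta_0\log^3n}{\varepsilon^2}\Big),\qquad
\bar N=\cO\Big(\frac{L\Delta_0\log^5n}{\varepsilon^2}\Big).
\end{equation}

\subsection{Comparison with State-of-the-Art Schemes}
A method started at $\mathbf0$ is \emph{zero-respecting} if each vector that a node holds, queries or sends is supported on coordinates that were nonzero in one of its earlier gradients or received messages. It is \emph{synchronous} if, in each round, either all nodes broadcast or none does. Local steps and minibatches are allowed. The next bound adapts the splitting argument of \cite{lu,yuan} to a given graph.

\begin{proposition}\label{prop:sync}
There is an absolute constant $c>0$ with the following property. Suppose that $\mathcal G$ has two disjoint node sets of equal size, at least $n/4$, at distance $D'$. If $\varepsilon^2\le cL\Delta'$, there is an $L$-smooth instance with exact gradients and $\Delta_0\le2\Delta'$ on which every zero-respecting method needs $cD'L\Delta'/\varepsilon^2$ rounds containing a broadcast before any linear combination of its vectors has gradient norm at most $\varepsilon$.
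\end{proposition}

Every graph has such sets with $D'\ge1$, so the order $\varepsilon^{-2}$ of $\bar N$ in \eqref{eq:complexity} is optimal for zero-respecting methods. On a grid, two opposite slabs give $D'=\Omega(n^{1/p})$. Every synchronous zero-respecting method then needs $\Omega(n^{1/p}L\Delta'/\varepsilon^2)$ broadcasts per node, whatever its weights. Bound \eqref{eq:grid} is smaller by a factor of order $n^{1/p}/\log^5n$. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering
\caption{Guarantees for smooth nonconvex objectives}
\label{tab}
\begin{tabular}{llll}
\toprule
Scheme & Additional assumption & Threshold penalty & Broadcasts per node\\
\midrule
Zhai et al.\ \cite{zhai} & bounded heterogeneity & $\tau^2/\eta^2$ (Prop.~\ref{prop:old}) & $\Omega(T)$ in the worst case (Prop.~\ref{prop:old})\\
SPARQ, SQuARM \cite{sparq,squarm} & bounded gradients & $L^2\tau^2/(1-\sqrt\delta)^2$ & no bound from the trigger\\
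Synchronous \cite{lu,yuan,lmt} & none & no trigger & $\widetilde\cO(L\Delta\varepsilon^{-2}(1-\sqrt\delta)^{-1/2})$\\
This paper & none & $L^2\tau^2$ & $\widetilde\cO(\chi L\Delta\varepsilon^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
With a different local update, event-triggered gossip pays only $\cO(L^2\tau^2)$ for a threshold $\tau$, on any network and without a uniform heterogeneity bound. The trigger alone brings the number of broadcasts down to that of the best synchronous gossip methods, up to logarithms, and polynomially below it on grids of dimension at least two.

The numerical constants are large, the parameters use $L$, $\lambda_2$ and $\kappa$, and we have not tested the scheme experimentally. The count is an average over nodes, and some nodes may broadcast much more often. We do not claim that the factor $\chi$ is optimal. On a ring, for instance, our bound gives no gain over synchronous gossip.

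\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Step 1}: Norms and filters.
For a random vector sequence $\bu$ and a random matrix sequence $\bU$ with columns $\bu_{i,t}$, put
\[
\rms{\bu}^2=\frac1T\sum_t\E\|\bu_t\|^2,\qquad \rms{\bU}^2=\frac1{nT}\sum_t\sum_i\pi_i\E\|\bu_{i,t}\|^2 .
\]
All sequences below have finite second moments, by induction on $t$ and Assumptions~\ref{as:smooth} and~\ref{as:var}.

Let $M(q)$ be a rational function without poles in $|q|\le1$. Write $\|M\|_\infty$ for its maximum modulus there. Write $\|M\|_2$ for the $\ell_2$ norm of its coefficients, which equals its root mean square on $|q|=1$. Then
\begin{equation}\label{eq:gain}
\rms{M\bu}\le\|M\|_\infty\rms{\bu},\qquad\text{and}\qquad \rms{M\bu}\le\|M\|_2\rms{\bu}\ \text{ if }\E\langle\bu_t,\bu_{t'}\rangle=0\text{ for }t\ne t'.
\end{equation}
The first inequality follows from Parseval's identity, applied to each sample path truncated at time $T$. It needs no independence. The second follows by expanding the square. It applies to martingale differences and to sequences supported at $t=0$. The coefficients of $\Phi$ are $b(1+b)^{-t-1}$, so $\|\Phi\|_\infty=1$ and $\|\Phi\|_2^2=b/(2+b)\le b/2$.

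Let $\mathbf h_t=\frac1n\sum_i\nabla f_i(\by_{i,t})$, and abbreviate
\[
h=\rms{\mathbf h},\quad \sigma^2=\frac{\eta L\alpha^2}n,\quad \iota^2=\frac{4^{-k}\zeta^2}{\eta LT},\quad \vartheta^2=L^2\overline{\tau^2},\quad \omega=L\rms{\mathbf Y-\bar\by\mathbf1^\top}.
\]
Thus $\cR^2=\Delta/(\eta T)+\iota^2+\sigma^2+\vartheta^2$.

\textbf{Step 2}: Average iterate.
The sequence $\bar\bg-\mathbf h$ consists of martingale differences with second moments at most $\alpha^2/n$. For $j\in\{k,k+1\}$,
\[
\bz-\Phi^j\bz=-\eta q\,\frac{1-\Phi^j}s\,\bar\bg .
\]
Now $\Phi^j$ is the generating function of a nonnegative integer random variable with mean $j/b\le1/(8\eta L)$. The coefficients of $(1-\Phi^j)/s$ are its tail probabilities, so they lie in $[0,1]$ and sum to $j/b$. Both $\|\cdot\|_\infty$ and $\|\cdot\|_2^2$ of this filter are therefore at most $1/(8\eta L)$. By \eqref{eq:avg} and \eqref{eq:gain},
\begin{equation}\label{eq:lag}
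L\max\{\rms{\bz-\bar\bx},\rms{\bz-\bar\by}\}\le\frac h8+\frac\sigma{\sqrt8}.
\end{equation}
Likewise, $s\Phi^j\bz=-\eta q\Phi^j\bar\bg$ gives
\begin{equation}\label{eq:speed}
\max\{\rms{s\bar\bx},\rms{s\bar\by}\}\le\eta\Big(h+\alpha\sqrt{\frac b{2n}}\Big)=\eta\big(h+2\sqrt{k+1}\,\sigma\big).
\end{equation}

\textbf{Step 3}: Decomposition into modes.
Choose $\mathbf v_1=\mathbf1,\mathbf v_2,\dots,\mathbf v_n$ with $\bL\mathbf v_l=\lambda_l\bP\mathbf v_l$, orthonormal for the inner product $\frac1n\mathbf v^\top\bP\mathbf v'$. For a matrix sequence put $\bU^{(l)}=\bU\bP\mathbf v_l/n$. Then
\begin{equation}\label{eq:modes}
\rms{\bU}^2=\sum_l\rms{\bU^{(l)}}^2,\qquad \frac1n\operatorname{tr}(\bU_t\bL\bU_t^\top)=\sum_l\lambda_l\|\bU_t^{(l)}\|^2 .
\end{equation}
Let $\widetilde\bG=\bG\bP^{-1}$. For $l\ge2$ define
\[
\nu_l=\sqrt{\gamma\lambda_l},\quad P_l=\frac{\nu_l^2qRB}s,\quad S_l=\frac1{1+P_l},\quad C_l=1-S_l,\quad H_l=\frac{q\Phi^kS_l}s .
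\]
The power series $1+P_l$ has constant term $1$ and is thus invertible. Multiplying \eqref{eq:matrix} by $\bP\mathbf v_l/n$ and solving gives
\begin{equation}\label{eq:closed}
\bX^{(l)}=-C_l\bE^{(l)}-\eta H_l\widetilde\bG^{(l)},\qquad \mathbf Y^{(l)}=\Phi\bX^{(l)} .
\end{equation}
Put $\varphi=|b/(b+s)|$ and $\psi=|s/(b+s)|$, so that $|s|\varphi=b\psi$. On $|q|\le1$ we have $\re s\ge0$, hence $\varphi^2+\psi^2\le1$ and $\varphi\psi\le\frac12$. Lemma~\ref{lem:loop}, proved in Appendix~\ref{app:loop}, shows that on this disc
\begin{equation}\label{eq:loop}
|\Phi C_l|\le1.01,\qquad |sC_l|\le81m\nu_l,\qquad |H_l|\le2^{-k}\varphi^2\psi^2/b .
\end{equation}

\textbf{Step 4}: Disagreement caused by gradients.
Let either $M_l=\Phi H_l$ for all $l\ge2$, or $M_l=sH_l/b$ for all $l\ge2$. We claim that in both cases
\begin{equation}\label{eq:Q}
Q:=\eta L\Big(\sum_{l\ge2}\rms{M_l\widetilde\bG^{(l)}}^2\Big)^{1/2}\le\frac{\omega+h+\iota}{96}+\frac\sigma9 .
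\end{equation}
By \eqref{eq:loop}, $|M_l|\le2^{-k}\varphi\psi/b$ and $|M_l/s|\le2^{-k}\varphi/b^2$. Therefore
\[
\|M_l\|_\infty\le\frac{2^{-k}}{2b},\qquad \|M_l/s\|_\infty\le\frac{2^{-k}}{b^2},\qquad \|M_l/s\|_2\le\frac{2^{-k}}{\sqrt{2b^3}},\qquad \|M_l\|_2\le\frac{2^{-k}}{\sqrt{2b}} .
\]
Split $\bG=\bG^{\rm a}+\bG^{\rm b}+\bG^{\rm c}+\bG^{\rm d}$, where for $t\ge0$ the $i$-th columns are, respectively,
\[
\nabla f_i(\by_{i,t})-\nabla f_i(\bar\by_t),\qquad \nabla f_i(\bar\by_t)-\nabla f_i(\mathbf0),\qquad \nabla f_i(\mathbf0),\qquad \bg^0_{i,t}-\nabla f_i(\by_{i,t}).
\]
Using smoothness, $\bar\by_0=\mathbf0$ and $1/\pi_i\le\min\{2,4\pi_i\}$, we get
\[
\rms{\bG^{\rm a}\bP^{-1}}\le2\omega,\quad \rms{s\bG^{\rm b}\bP^{-1}}\le\sqrt2L\rms{s\bar\by},\quad \rms{s\bG^{\rm c}\bP^{-1}}\le\zeta\sqrt{2/T},\quad \rms{\bG^{\rm d}\bP^{-1}}\le\sqrt2\alpha .
\]
The sequence $s\bG^{\rm c}$ is supported at $t=0$, and $\bG^{\rm d}$ consists of martingale differences. Pair the four filter bounds with these four bounds, in order. By \eqref{eq:gain} and \eqref{eq:modes},
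\[
Q\le2^{-k}\eta L\Big(\frac\omega b+\frac{\sqrt2L\rms{s\bar\by}}{b^2}+\frac\zeta{\sqrt{b^3T}}+\frac\alpha{\sqrt b}\Big).
\]
Now use \eqref{eq:speed}, $\eta L/b=1/(8(k+1))\le1/24$, and $2^{-k}\le\min\{1/4,1/(2\sqrt n)\}$. This gives
\[
Q\le\frac\omega{96}+\frac{\sqrt2\,(h+2\sqrt{k+1}\,\sigma)}{256(k+1)^2}+\frac\iota{24^{3/2}}+\frac\sigma{2\sqrt{24}},
\]
which implies \eqref{eq:Q} because $k\ge2$.

\textbf{Step 5}: Bounding the consensus error.
We have $L\rms{\bE}\le\vartheta$. Hence \eqref{eq:closed} and \eqref{eq:loop} give $\omega\le1.01\vartheta+Q$, with $M_l=\Phi H_l$. Inserting \eqref{eq:Q} and solving for $\omega$,
\begin{equation}\label{eq:omega}
\omega\le1.03\,\vartheta+\frac\sigma8+\frac{h+\iota}{95}.
\end{equation}
Since $1.03^2+\frac18+\frac2{95}\le\frac54$, the Cauchy--Schwarz inequality gives $\omega^2\le\frac54(\vartheta^2+\sigma^2/8+(h^2+\iota^2)/95)$. Define
\[
Z^2=\frac{L^2}{nT}\sum_t\sum_i\E\|\bz_t-\by_{i,t}\|^2 .
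\]
From $1\le2\pi_i$, \eqref{eq:modes} and \eqref{eq:lag},
\begin{equation}\label{eq:Z}
Z^2\le2L^2\rms{\bz-\bar\by}^2+2\omega^2\le\frac{h^2}{16}+\frac{\sigma^2}2+2\omega^2\le\frac52\vartheta^2+\sigma^2+\iota^2+\frac{h^2}{10}.
\end{equation}

\textbf{Step 6}: Descent and telescoping.
Both $\bz_t$ and $\mathbf h_t$ are determined before the samples of round $t$ are drawn. Smoothness gives
\[
\E f(\bz_{t+1})\le\E f(\bz_t)-\eta\E\langle\nabla f(\bz_t),\mathbf h_t\rangle+\frac{L\eta^2}2\Big(\E\|\mathbf h_t\|^2+\frac{\alpha^2}n\Big).
\]
Write $2\langle\nabla f(\bz_t),\mathbf h_t\rangle=\|\nabla f(\bz_t)\|^2+\|\mathbf h_t\|^2-\|\nabla f(\bz_t)-\mathbf h_t\|^2$. Jensen's inequality gives $\rms{\nabla f(\bz)-\mathbf h}\le Z$. Summing over $t$,
\[
\rms{\nabla f(\bz)}^2+(1-\eta L)h^2\le\frac{2\Delta}{\eta T}+\sigma^2+Z^2 .
\]
With \eqref{eq:Z} and $1-\eta L-\frac1{10}\ge\frac56$, we obtain
\begin{equation}\label{eq:desc}
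\rms{\nabla f(\bz)}^2+\tfrac56h^2\le\tfrac52\cR^2 .
\end{equation}
In particular, by \eqref{eq:omega} and \eqref{eq:Z},
\begin{equation}\label{eq:aux}
h^2\le3\cR^2,\qquad \omega\le1.2\,\cR,\qquad Z^2\le2.8\,\cR^2 .
\end{equation}

\textbf{Step 7}: Final error bound.
By \eqref{eq:lag}, \eqref{eq:desc} and the Cauchy--Schwarz inequality,
\[
\rms{\nabla f(\bar\bx)}\le\rms{\nabla f(\bz)}+\frac h8+\frac\sigma{\sqrt8}\le\Big(\sqrt{\tfrac52\big(1+\tfrac6{320}\big)}+\tfrac1{\sqrt8}\Big)\cR\le2\cR .
\]
The second quantity in \eqref{eq:main} is at most $(\rms{\nabla f(\bz)}+Z)^2\le(\sqrt{2.5}+\sqrt{2.8})^2\cR^2\le11\cR^2$. \qed

\section{Proof of Theorem~\ref{thm:count}}\label{app:count}
We treat thresholds $\tau_{i,t}=\theta_i\tau_t$ with arbitrary $\theta_i>0$.

\textbf{Step 1}: Events and path length.
Before its first broadcast, and between any two consecutive broadcasts, the model of node $i$ moves by at least $\theta_i\tau_{\min}$. So $N_i\theta_i\tau_{\min}\le\sum_t\|\bx_{i,t}-\bx_{i,t-1}\|$. The Cauchy--Schwarz inequality gives
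\begin{equation}\label{eq:path}
\bar N\le\frac T{\tau_{\min}}\Big(\frac1n\sum_i\frac1{\pi_i\theta_i^2}\Big)^{1/2}\rms{s\bX}.
\end{equation}

\textbf{Step 2}: Speed of the models.
By \eqref{eq:modes} and \eqref{eq:closed},
\[
\rms{s\bX}\le\rms{s\bar\bx}+\frac bLQ+\Big(\sum_{l\ge2}\rms{sC_l\bE^{(l)}}^2\Big)^{1/2},
\]
where $Q$ is taken with $M_l=sH_l/b$. By \eqref{eq:speed}, \eqref{eq:Q} and \eqref{eq:aux}, the first two terms are at most $b\cR/(4L)$ and $b\cR/(6L)$. For the third, \eqref{eq:loop} gives $\|sC_l\|_\infty\le243m\rho\sqrt{\lambda_l/\lambda_2}$. Moreover, by \eqref{eq:modes},
\[
\sum_l\frac{\lambda_l}{\lambda_2}\|\bE_t^{(l)}\|^2=\frac1{n\lambda_2}\sum_{i<j}\bW_{ij}\|\mathbf e_{i,t}-\mathbf e_{j,t}\|^2\le\frac2{n\lambda_2}\sum_iw_i\tau_{i,t}^2=\frac{\tau_t^2}{2n}\sum_i\pi_i\theta_i^2\chi_i^2 .
\]
Since $243/\sqrt2\le180$,
\begin{equation}\label{eq:sX}
\rms{s\bX}\le180\,m\rho\,\tau_{\rm rms}\Big(\frac1n\sum_i\pi_i\theta_i^2\chi_i^2\Big)^{1/2}+\frac{b\cR}L .
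\end{equation}

\textbf{Step 3}: Choice of thresholds.
If $\theta_i^2=1/(\pi_i\chi_i)$, both node averages in \eqref{eq:path} and \eqref{eq:sX} equal $\chi$, which proves \eqref{eq:count}. Also $\overline{\tau^2}=\tau_{\rm rms}^2\frac1n\sum_i\chi_i^{-1}\le\tau_{\rm rms}^2$. If $\theta_i=\pi_i=1$, the first average is $1$ and the second is at most $4\kappa$, which proves the last claim. \qed

\section{The Consensus Loop}\label{app:loop}
\begin{lemma}\label{lem:loop}
If $\eta\le\eta_{\max}$, then for every $l\ge2$ the rational functions $C_l$ and $H_l$ have no poles in $|q|\le1$ and satisfy \eqref{eq:loop} there.
\end{lemma}

\begin{proof}
Drop the index $l$. It suffices to prove the bounds for $q\ne1$, because a rational function that is bounded on the rest of the disc has no pole at $1$. By \eqref{eq:par}, $\rho\le1200k^2\eta L$, and so
\[
3\rho\le\nu,\qquad 3\nu\le9\rho\sqrt\kappa\le a_m\le18\rho\sqrt\kappa\le\tfrac1{50}.
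\]
Since $\re s\ge0$ and $\sum_jc_j\le3$,
\begin{equation}\label{eq:R}
|R|\le\frac3{|s|},\qquad \re R\ge\sum_j\frac{c_ja_j}{(|s|+a_j)^2},\qquad |B|=\psi^{-k}\ge1 .
\end{equation}
If $|s|\ge\rho$, then $kb/|s|\le1/100$, and hence
\begin{equation}\label{eq:B}
|B-1|\le e^{kb/|s|}-1\le\frac\rho{50|s|},\qquad |B|\le1.02 .
\end{equation}
We show, in three regions, that
\begin{equation}\label{eq:S}
|S|\le\frac{26|s|}{\rho|B|},\qquad |sC|\le81m\nu .
\end{equation}

\emph{Region 1: $0<|s|\le\rho$.}
The term $j=0$ in \eqref{eq:R} gives $|R|\ge1/(4\rho)$. Also $|q|\ge1-\rho\ge8/9$ and $\nu^2\ge9\rho^2$. Thus $|P|\ge2\rho|B|/|s|\ge2$. It follows that $|S|\le2/|P|\le|s|/(\rho|B|)\le1$ and $|sC|\le2\rho$.

\emph{Region 2: $\rho\le|s|\le3\nu$.}
In \eqref{eq:R}, keep in turn the term $j=0$, the term $j=m$, and a term with $a_j\le|s|\le2a_j$. This gives
\[
\re R\ge\max\Big\{\frac\rho{4|s|^2},\frac1{4a_m},\frac2{9m|s|}\Big\},\qquad
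K:=\frac{|R|}{\re R}\le\min\Big\{\frac{12|s|}\rho,\frac{12a_m}{|s|},\frac{27m}2\Big\}.
\]
By \eqref{eq:B}, $|qB-1|=|q(B-1)-s|\le\rho/(50|s|)+|s|$. Hence $K|qB-1|\le\frac{12}{50}+12a_m\le0.48$, and
\[
|s(1+P)|\ge\re(s+\nu^2R)-\nu^2|R|\,|qB-1|\ge0.52\,\nu^2\re R .
\]
As $|sP|\le1.02\,\nu^2|R|$, we get $|C|\le2K\le\min\{24|s|/\rho,\,27m\}$. Therefore $|sC|\le81m\nu$ and $|S|\le1+|C|\le25|s|/\rho\le26|s|/(\rho|B|)$.

\emph{Region 3: $|s|\ge3\nu$.}
Here $|P|\le3.06\,\nu^2/|s|^2\le\frac12$. So $|S|\le2$ and $|sC|\le2|sP|\le3\nu$. In view of \eqref{eq:B}, this completes the proof of \eqref{eq:S}.

Finally, $\rho\ge200b$. From \eqref{eq:S} and $\varphi^2+\psi^2\le1$,
\[
|\Phi C|\le\varphi+\varphi|S|\le\varphi+\frac{26b}\rho\psi\le\sqrt{1+0.13^2}\le1.01 .
\]
From \eqref{eq:S} and $\varphi\psi\le\frac12$,
\[
|H|\le\frac{26}\rho(\varphi\psi)^k\le\frac{104}{200\,b}\,2^{-k}\varphi^2\psi^2 .\qedhere
\]
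\end{proof}

\section{Proof of Theorem~\ref{thm:weights}}\label{app:weights}
As in \cite{otz}, we add mass to the nodes that carry large edge weights. We use a hierarchy of paths so that few nodes lie on long paths. The gap estimate is a canonical-path argument \cite{ds}.

\textbf{Step 1}: Paths.
For $0\le j\le J$, let $\mathcal C_j$ be a maximal set of nodes with pairwise distances at least $2^j$. Then $\mathcal C_0$ contains all nodes and $\mathcal C_J$ is a single node $o$. For $j<J$ we have $2^j\le D$. The open balls of radius $2^{j-1}$ around the points of $\mathcal C_j$ are disjoint, so $|\mathcal C_j|\le n/V(2^j)$.

For $j<J$, join each point of $\mathcal C_j$ to a nearest point of $\mathcal C_{j+1}$ by a fixed shortest path, possibly a single node. By maximality, this \emph{level-$j$ path} has at most $2^{j+1}$ nodes. Following these paths from any node $a$ gives a route $\mathcal P_0(a),\dots,\mathcal P_{J-1}(a)$ from $a$ to $o$.

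\textbf{Step 2}: Masses and weights.
For nodes $i$ and edges $e$, set
\[
\pi_i=c+\sum_{(a,j):\,i\in\mathcal P_j(a)}\frac1{J2^{j+2}},\qquad \mu_e=3J\sum_{(a,j):\,e\in\mathcal P_j(a)}2^j .
\]
Each $a$ contributes at most $1/2$ in total to the sums defining the masses. Hence some $c\in[\frac12,1]$ gives $\sum_i\pi_i=n$. Let $\bL'$ be the Laplacian with edge weights $\mu_e$, let $w_i'$ be its diagonal entries, and put $\bW=\mathbf I-\bL'/(2\max_iw_i')$. The edges of positive weight connect every node to $o$, and $\bW$ is nonnegative and positive semidefinite. So Assumption~\ref{as:mix} holds. Since $\kappa$ and $\chi_i$ are unchanged when $\bL$ is rescaled, we compute them from $\bL'$ and its generalized eigenvalues $\lambda_l'$.

\textbf{Step 3}: The gap.
For $\bu\in\mathbb R^n$, let $\nabla_eu$ be its difference across $e$. Every node $i$ on the route of $a$ satisfies
\[
(u_i-u_o)^2\le\Theta_a:=J\sum_{j<J}2^{j+1}\sum_{e\in\mathcal P_j(a)}(\nabla_eu)^2 ,
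\]
by the Cauchy--Schwarz inequality. Including its own base mass $c$, node $a$ places mass at most $3/2$, all on its route. Thus
\[
\sum_i\pi_i(u_i-u_o)^2\le\frac32\sum_a\Theta_a=\bu^\top\bL'\bu .
\]
If $\sum_i\pi_iu_i=0$, the left side is at least $\sum_i\pi_iu_i^2$. Hence $\lambda_2'\ge1$.

\textbf{Step 4}: The degrees.
Let $j(i)$ be the highest level of a path through $i$. A path has at most two edges at $i$, so
\[
w_i'\le6J\sum_{(a,j):\,i\in\mathcal P_j(a)}2^j\le24J^24^{j(i)}\pi_i .
\]
It follows that $\kappa\le\lambda_n'\le2\max_iw_i'/\pi_i\le48J^2D^2$ and $\chi_i\le10J2^{j(i)}$. At most $2^{j+1}n/V(2^j)$ nodes have $j(i)=j$. Therefore
\[
\chi\le20J\sum_{j<J}\frac{4^j}{V(2^j)}\le20J^2v(\mathcal G),
\]
as claimed. \qed

\section{Proofs of the Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
1) While all caches are zero, $x_{i,t+1}=(\bW_{ii}-\eta L)x_{i,t}+\eta G$. If the coefficient of $x_{i,t}$ is nonnegative, it is at most $1-w$, and the iterates stay in $[0,\eta G/w]$. Otherwise it lies in $(-1,0)$, and they stay in $[0,\eta G]$. In both cases $0\le x_{i,t}\le\eta G/w\le\tau/2$, so no trigger fires. On this interval, $|f'|\ge G(1-\eta L/w)\ge G/2$.

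2) Given the past, the two equally likely values of $x_{i,t+1}$ differ by $2\eta\alpha\ge2\tau$. At least one is at distance $\tau$ or more from $\hat x_{i,t}$. So each node broadcasts with probability at least $1/2$ in every round after the first.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
Let $c=\tau/(2A)$, and give half of the nodes the objective $\frac L2(x-c)^2$. Give the others the objective $0$ in the first instance and $\frac L2x^2$ in the second. By induction, no trigger fires in either instance, and the second half stays at $0$. The two trajectories therefore coincide. The global gradients are $\frac L2(x-c)$ and $\frac L2(2x-c)$, and their squares sum to at least $L^2c^2/20$ for every $x$. One instance thus has ergodic error at least $L^2c^2/40=L^2\tau^2/(160A^2)$.

Now consider \eqref{eq:new} with unit masses before any broadcast, so that all $\bu^r_{i,t}$ vanish. A node with $f_i=0$ does not move. For $f_i=\frac L2(x-c)^2$, define $z_0=0$ and $z_{t+1}=z_t-\eta L(y_t-c)$. The node's model and query point are $x=\Phi^kz$ and $y=\Phi^{k+1}z$. The tail-probability bound in Step~2 of Appendix~\ref{app:main} gives
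\[
\max\{|z_t-x_t|,|z_t-y_t|\}\le\tfrac18\max_{0\le t'<t}|y_{t'}-c|\qquad(t\ge1).
\]
Also $z_{t+1}-c=(1-\eta L)(z_t-c)+\eta L(z_t-y_t)$. By induction, $|z_t-c|\le|c|$ and $|y_t-c|\le\frac87|c|$. Hence $|x_t|\le\frac{15}7|c|\le3|c|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sync}]
We use the following properties of the hard function of Carmon et al.\ \cite[Lemmas 1--3]{carmon}. There is an absolute constant $L_0$ such that, for every $M$, there are $L_0$-smooth functions $\Psi_1,\dots,\Psi_M$ on $\mathbb R^M$, with sum $\Psi$, for which:
\begin{itemize}
\item $\Psi_1$ depends only on $x_1$;
\item for $j\ge2$, $\Psi_j$ depends only on $(x_{j-1},x_j)$ and vanishes when $|x_{j-1}|\le\frac12$;
\item $\Psi(\mathbf0)-\inf\Psi\le12M$, and $\|\nabla\Psi(\bx)\|>1$ whenever $x_M=0$.
\end{itemize}
Let each of the two node sets contain a fraction $\theta\ge\frac14$ of the nodes. Put $r=L_0\varepsilon/(\theta L)$ and $M=\lfloor L\Delta'/(48L_0\varepsilon^2)\rfloor$. Give the first set the objective $\frac{Lr^2}{L_0}\sum_{j\text{ odd}}\Psi_j(\bx/r)$, the second set the corresponding sum over even $j$, and all other nodes the objective $0$.

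Terms of equal parity use disjoint coordinates, so every $f_i$ is $L$-smooth. Since $f=\frac{\theta Lr^2}{L_0}\Psi(\cdot/r)$, we have $\Delta\le\Delta'$, and $\|\nabla f(\bx)\|>\varepsilon$ whenever $x_M=0$. At $\mathbf0$ only the first set has a nonzero gradient. Thus $\zeta^2=\|\nabla f(\mathbf0)\|^2/\theta\le8L\Delta$, and $\Delta_0\le2\Delta'$.

At a point with $x_j=0$, coordinate $j$ of a local gradient can be nonzero only through $\Psi_j$. This requires a node of the set with the parity of $j$ and, if $j\ge2$, a query with $x_{j-1}\ne0$. So, between the first appearances of coordinates $j-1$ and $j$, coordinate $j-1$ must travel from one set to the other. That takes at least $D'$ rounds containing a broadcast. Reaching coordinate $M$ takes at least $(M-1)D'$ such rounds, and the claim follows with $c=1/(192L_0)$.
\end{proof}

\end{document}
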